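# A Short Complexity Proof for a Full-Newton Step Infeasible Interior-Point Algorithm for $P_*(\kappa)$ Horizontal Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained analysis of Kheirfam's full-Newton step infeasible interior-point algorithm for $P_*(\kappa)$ horizontal linear complementarity problems. As usual, $\kappa$ is known and the starting point is assumed to dominate some solution. Two applications of the $P_*(\kappa)$ inequality show that, with the original parameters, the feasibility step never leaves the prescribed neighborhood. Hence no centering step is executed, and none has to be analyzed. The bound $O((1+2\kappa)^2n\log(M/\epsilon))$ follows, where $M$ is the larger of the initial gap and the initial residual norm. The original doubly logarithmic factor in $\kappa$ disappears, and a larger barrier update is allowed.

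**Keywords** Horizontal linear complementarity problem · Infeasible interior-point methods · Full-Newton step · $P_*(\kappa)$-pair

## 1 Introduction

Interior-point methods, whose modern theory began with Karmarkar [1], were extended to $P_*(\kappa)$ linear complementarity problems (LCPs) by Kojima et al. [2]. Infeasible interior-point methods (IIPMs) do not need a feasible starting point. Their convergence and polynomiality were established by Kojima et al. [3], Zhang [4] and Mizuno [5]; see also [6]. Potra and Sheng [7] treated $P_*$-matrices. Roos [8] designed an IIPM for linear optimization that takes only full Newton steps, namely one feasibility step and several centering steps per main iteration.

Kheirfam [9] carried this scheme over to the $P_*(\kappa)$ horizontal LCP (HLCP). For a problem with a solution satisfying $\|x^*\|\le\rho_p$ and $\|s^*\|\le\rho_d$, his main result [9, Theorem 4.1] bounds the number of inner iterations from $(x^0,s^0)=(\rho_pe,\rho_de)$ by

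$$
20n(1+2\kappa)^2\,c(\kappa)\,L,\qquad c(\kappa):=\log_2\frac{\log_2 6(1+2\kappa)}{\log_2 3},\qquad L:=\log\frac{M}{\epsilon}. \tag{1}
$$

Here $M:=\max\{(x^0)^Ts^0,\|r^0\|\}$, and $r^0$ is the initial residual. The proof combines the quadratic convergence of centering steps, a lemma of Potra and Stoer [10], and a bound on the iterates taken from another manuscript.

Later, Roos [11] dispensed with centering steps in linear optimization by means of a sharper proximity lemma, which Lesaja and Ozen [12] applied to monotone LCPs. For the HLCP, Kheirfam [13] gave a variant without centering steps, and Lesaja and Potra [14] gave an adaptive full-Newton step method. These are the closest earlier results, and the idea of avoiding centering is not ours. Recently, Lee and Yun [15] obtained the order $(1+\kappa)^2nL$ for a whole class of search directions, using centering steps. For feasible starting points, short analyses appear in Mehlhorn and Saxena [16] for linear optimization and in Ma et al. [17] for $P_*(\kappa)$-LCPs.

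Our purpose is to derive the result of [9], for the same algorithm, directly from the definition of a $P_*(\kappa)$-pair. We assume only $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$. With the parameters of [9], we show that there are no centering steps and at most $\lceil 20n(1+2\kappa)^2L+\frac12\rceil$ Newton steps in all. With a larger barrier update, the total is at most $\lceil 14n(1+2\kappa)^2L\rceil$, which never exceeds (1) rounded up. Formula (1) omits some roundings, and Remark 4.1 gives the exact comparison.

Several ingredients are known, although we prove all of them. Lemma 2.1 is the horizontal form of [2, Lemma 3.4]. Comparing the iterate with a convex combination of the starting point and a solution, and shifting the Newton direction into the kernel of the constraints, are classical devices [4–6], also used in [15]. The sign argument for positivity appears in [16, Claim 5]. What we add is a shift through a midpoint, which absorbs the barrier update, and the termwise estimate (7). These leave enough room for the triangle inequality to close the induction.

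Section 2 introduces the problem and a local norm, and Sect. 3 recalls the algorithm. Section 4 contains the proof and a comparison with earlier analyses. Section 5 concludes.

## 2 The $P_*(\kappa)$-HLCP and a Local Norm

Products, absolute values and inequalities of vectors are componentwise. We write $e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm.

### 2.1 The Problem

For $Q,R\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, we consider

$$
\text{(P)}\qquad Qx+Rs=q,\qquad x^Ts=0,\qquad (x,s)\ge0 .
$$

Let $\mathcal N:=\{(u,w):Qu+Rw=0\}$. Throughout, $(Q,R)$ is a $P_*(\kappa)$-pair for a given $\kappa\ge0$, that is,

$$
-u^Tw\le4\kappa\sum_{i=1}^n\max\{u_iw_i,0\}\qquad\text{for all }(u,w)\in\mathcal N. \tag{2}
$$

We abbreviate $K:=1+2\kappa\ge 1$.

### 2.2 The Local Norm

For $z=(x,s)>0$, define

$$
\|(u,w)\|_z^2:=\sum_{i=1}^n\frac{(s_iu_i)^2+(x_iw_i)^2}{x_is_i}.
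$$

The inequalities $2|\alpha\gamma|\le\alpha^2+\gamma^2$ and $4\alpha\gamma\le(\alpha+\gamma)^2$ give, for all $u,w\in\mathbb R^n$,

$$
\|uw\|\le\sum_{i=1}^n|u_iw_i|\le\frac12\|(u,w)\|_z^2,\qquad u_iw_i\le\frac{(s_iu_i+x_iw_i)^2}{4x_is_i}. \tag{3}
$$

**Lemma 2.1** *If $z=(x,s)>0$ and $(u,w)\in\mathcal N$, then*

$$
\|(u,w)\|_z^2\le K\sum_{i=1}^n\frac{(s_iu_i+x_iw_i)^2}{x_is_i}.
$$

*Proof* Call the sum $T$. By (2) and (3), $\|(u,w)\|_z^2=T-2u^Tw\le T+2\kappa T$. □

## 3 Full-Newton Step Infeasible Interior-Point Method

### 3.1 The Starting Point and the Newton Step

Given $\rho_p,\rho_d>0$, put

$$
z^0=(x^0,s^0):=(\rho_pe,\rho_de),\qquad\mu^0:=\rho_p\rho_d,\qquad r^0:=q-Qx^0-Rs^0.
$$

A pair $(x,s)\ge0$ is an *$\epsilon$-solution* if $\max\{x^Ts,\|q-Qx-Rs\|\}\le\epsilon$.

At an iterate $z=(x,s)>0$ with parameters $\nu\in(0,1]$ and $\mu=\nu\mu^0$, the *feasibility step* $\Delta z=(\Delta x,\Delta s)$ solves

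$$
Q\Delta x+R\Delta s=\theta\nu r^0,\qquad s\Delta x+x\Delta s=(1-\theta)\mu e-xs. \tag{4}
$$

This square system has a unique solution, because by Lemma 2.1 its homogeneous version has only the zero solution. A *centering step* is the solution of (4) with $\theta$ replaced by $0$.

### 3.2 The Algorithm

The following is Algorithm 2 of [9].

> **Algorithm 1**
>
> **Input:** $\epsilon>0$, $\ \theta,\tau\in(0,1)$, $\ \rho_p,\rho_d>0$.
>
> Set $z:=z^0$, $\mu:=\mu^0$, $\nu:=1$. While $\max\{x^Ts,\|q-Qx-Rs\|\}>\epsilon$, repeat:
>
> 1. Add the feasibility step to $z$.
> 2. Multiply $\mu$ and $\nu$ by $1-\theta$.
> 3. While $\|e-xs/\mu\|>\tau$, add a centering step to $z$.

## 4 Analysis of the Method

In this section, (P) has a solution $z^*=(x^*,s^*)$ with $z^*\le z^0$, and

$$
\tau=\frac1{6K},\qquad0<\theta\le\frac{2}{21nK^2}. \tag{5}
$$

The choice in [9] is this $\tau$ together with $\theta=1/(20nK^2)$. We show that steps 1 and 2 preserve the conditions

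$$
z>0,\qquad q-Qx-Rs=\nu r^0,\qquad\|xs-\mu e\|\le\tau\mu, \tag{6}
$$

where $\nu\in(0,1]$ and $\mu=\nu\mu^0$. Note that (6) implies $\frac56\mu\le x_is_i\le m:=\frac76\mu$ for all $i$.

### 4.1 A Comparison Point

Let

$$
\bar z=(\bar x,\bar s):=\nu z^0+(1-\nu)z^*,\qquad h:=s\bar x+x\bar s.
$$

Then $0\le z^*\le\bar z\le z^0$ and $q-Q\bar x-R\bar s=\nu r^0$.

**Lemma 4.1** *If (6) holds, then $e^Th\le2Knm$.*

*Proof* For each $i$, one of $x_i^*,s_i^*$ vanishes. If $s_i^*=0$, then $\bar s_i=\nu\rho_d$ and $\bar x_i\le\rho_p$, so $\bar x_i\bar s_i\le\mu$. The other case is symmetric. Hence

$$
(x_i-\bar x_i)(s_i-\bar s_i)\le\max\{x_is_i,\ \bar x_i\bar s_i\}\le m, \tag{7}
$$

since the left side is at most $x_is_i$ if both factors are positive, at most $\bar x_i\bar s_i$ if both are negative, and at most $0$ otherwise. The points $z$ and $\bar z$ have the same residual, so $z-\bar z\in\mathcal N$. Now (2) and (7) give

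$$
e^Th=x^Ts+\bar x^T\bar s-(x-\bar x)^T(s-\bar s)\le2nm+4\kappa nm.\qquad\square
$$

### 4.2 Effect of One Feasibility Step

**Lemma 4.2** *If (6) holds, then it also holds for $z^+:=z+\Delta z$, $\nu^+:=(1-\theta)\nu$ and $\mu^+:=(1-\theta)\mu$.*

*Proof* By (5), the number $\beta:=\theta Knm$ is at most $\frac23\tau\mu$. Define

$$
(a,b):=\tfrac12(z+\bar z)-z^*,\qquad(u,w):=\Delta z+\theta(a,b).
$$

Since $Qa+Rb=-\nu r^0$, the two equations in (4) give $(u,w)\in\mathcal N$ and

$$
su+xw=(1-\theta)(\mu e-xs)+\theta\left(\tfrac12h-sx^*-xs^*\right).
$$

From $0\le z^*\le\bar z$ we get $|\frac12h-sx^*-xs^*|\le\frac12h$ and $|(a,b)|\le\frac12(z+\bar z)$. Bounding Euclidean norms by $1$-norms and using Lemma 4.1, we obtain

$$
\|su+xw\|\le\tau\mu+\beta,\qquad\theta\|(sa,xb)\|\le\theta\left(x^Ts+\tfrac12e^Th\right)\le2\beta.
$$

As $x_is_i\ge\frac56\mu$, Lemma 2.1 yields

$$
\|\Delta z\|_z\le\|(u,w)\|_z+\theta\|(a,b)\|_z\le\sqrt{\frac{6K}{5\mu}}\,(\tau\mu+3\beta)\le3\tau\sqrt{\frac{6K\mu}{5}}.
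$$

By (4), $x^+s^+=\mu^+e+\Delta x\Delta s$. Therefore (3), $K\tau=\frac16$ and $\theta<\frac1{10}$ give

$$
\|x^+s^+-\mu^+e\|\le\tfrac12\|\Delta z\|_z^2\le\tfrac{27}{5}K\tau^2\mu=\tfrac9{10}\tau\mu\le\tau\mu^+.
$$

In particular $x^+s^+>0$, so $x_i^+$ and $s_i^+$ have the same sign. That sign is positive, because $sx^++xs^+=xs+\mu^+e>0$. Finally, the residual of $z^+$ is $\nu^+r^0$ by (4). □

### 4.3 Iteration Bound

Recall that $M=\max\{n\mu^0,\|r^0\|\}$ and $L=\log(M/\epsilon)$. If $\epsilon\ge M$, the algorithm stops at once.

**Theorem 4.1** *Let $(Q,R)$ be a $P_*(\kappa)$-pair, $K=1+2\kappa$ and $0<\epsilon<M$. Suppose that* (P) *has a solution with $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$, and let*

$$
\tau=\frac1{6K},\qquad\frac1{20nK^2}\le\theta\le\frac2{21nK^2}.
$$

*Then Algorithm 1 is well defined, executes no centering step, and returns an $\epsilon$-solution after at most*

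$$
\left\lceil\frac L\theta+\frac12\right\rceil\le\left\lceil20nK^2L+\frac12\right\rceil
$$

*Newton steps. For $\theta=2/(21nK^2)$, it takes at most $\lceil14nK^2L\rceil$ Newton steps.*

*Proof* The starting point satisfies (6). By Lemma 4.2 so does every iterate, and the loop in step 3 is never entered.

It remains to count the steps. Put $\delta:=1/(42nK^2)$. By (3), (4) and (6), and since $\tau+\theta\sqrt n\le11/(42K)$,

$$
\Delta x^T\Delta s\le\sum_{i=1}^n\frac{(\mu^+-x_is_i)^2}{4x_is_i}\le\frac3{10}\left(\tau+\theta\sqrt n\right)^2\mu\le\frac{\mu}{42K^2}=\delta n\mu .
$$

Thus $(x^+)^Ts^+\le(1-\theta+\delta)n\mu$. After $k\ge1$ steps, the gap is therefore at most $(1-\theta+\delta)(1-\theta)^{k-1}n\mu^0$, and the residual is $(1-\theta)^kr^0$. Hence

$$
\max\{x^Ts,\|q-Qx-Rs\|\}\le M\exp(\delta-k\theta),
$$

which is at most $\epsilon$ once $k\theta-\delta\ge L$. The first bound follows from $\delta\le\theta/2$. For the second, $\theta=4\delta$, so $k\theta-\delta\ge3k\delta=k/(14nK^2)$. □

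### 4.4 Comparison with Earlier Analyses

**Remark 4.1** (The statement) The hypothesis of [9, Theorem 4.1] implies ours. In [9], formula (1) arises as the number $L/\theta$ of main iterations times the number $\lceil c(\kappa)\rceil$ of centering steps in each, with roundings omitted. Theorem 4.1 relates to it as follows.

(i) If inner iterations are centering steps, then (1) holds for the original parameters, since there are none.

(ii) If all Newton steps are counted, then for the original parameters we replace the factor $\lceil c(\kappa)\rceil\ge1$ by $1$, with an additive term below $\frac32$. The unrounded factor $c(\kappa)$ is less than $1$ exactly when $\kappa<\frac14$, and in general it cannot be kept for this count and this $\theta$. For example, take $n=1$, $Q=q=\rho_p=\rho_d=1$, $R=-1$ and $\kappa=0$. Then $M=1$ and the residual after $k$ steps is $(19/20)^k$. More than $19L$ steps are needed, whereas (1) is below $15L$.

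(iii) With $\theta=2/(21nK^2)$, the number (1), rounded up, does bound all Newton steps for every $\kappa\ge0$. Indeed, $20c(\kappa)\ge20c(0)=14.11\ldots>14$.

**Remark 4.2** (The proof) Compared with [9], the argument dispenses with the whole theory of feasible steps, including quadratic convergence, the $\mu$-update lemma and the count of centering steps. It also does without the central paths of the perturbed problems, the lemma from [10], and the irrational inequality in $n$, $\kappa$, $\theta$ and $\tau$ that fixes the parameters.

Lee and Yun [15], who treat more general directions, also use a comparison point and a shift. They pass through separate estimates of $e^T(x+s)$, of the scaled shift and of the $\mu$-update, prove positivity by continuation, and then recenter. Here the vector $h$ bounds the shift directly, and the midpoint turns $(1-\theta)\mu e-xs$ into a multiple of the old error $\mu e-xs$.

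The analyses without centering in [11, 12] rest on an additional proximity lemma. Its role is played here by $2|\alpha\gamma|\le\alpha^2+\gamma^2$. We cite [13, 14] for their results only, as their full texts were not available to us.

## 5 Conclusions

For a $P_*(\kappa)$-HLCP with a solution dominated by the starting point, the complexity of the algorithm of [9] follows from applying (2) to two vectors: the difference between the iterate and a comparison point, and a shifted Newton direction. The same argument shows that the centering loop is idle for the original parameters, and that $\theta$ may be nearly doubled. It would be interesting to know whether the weighted norms of [17] can reduce the quadratic dependence on $\kappa$ for this algorithm.
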